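# Chernoff Information and the Regret of Bandits in Reactive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that chooses among strategies may face an environment that reacts to its actions. If the strategies (experts) are deterministic, one round of memory already forces regret of order $n^{2/3}$, up to logarithmic factors. We consider a fixed finite set of randomized experts with known action probabilities. The environment is unknown and non-stationary, and its hidden state, of unrestricted size, mixes at rate $e^{-\kappa}$ per round. We show that the minimax policy regret is $n^{(2D+\kappa)/(3D+2\kappa)}$ up to logarithmic factors, where $D>0$ is the largest Chernoff information between the action distributions of two experts. This holds for arbitrary experts if the side information is absent or fixed in advance, and for $\varepsilon$-greedy experts even if it reacts to the player. In the remaining cases we obtain upper and lower bounds of this form, with possibly different values of $D$. The algorithm uses likelihood ratios to decide when to change experts, and it need not know $\kappa$.

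## 1 Introduction

An opponent who watches a player will adjust to what he sees. The value of a strategy is then the payoff it would have earned had it been followed from the start, the opponent's reactions included. Regret against this benchmark is called policy regret [3].

Kocsis and Szepesvári [13] studied adversarial bandits whose arms are randomized experts with known action probabilities. They used likelihood ratios to give Exp3 [4] payoff estimates of smaller variance; later bounds that exploit the similarity of the experts can be found in [10]. Although their motivation was opponent modelling in poker, their analysis assumes an oblivious opponent. They left open the extension to the reactive environments of de Farias and Megiddo [7]. In this paper we determine how much randomized experts help in such environments.

Some forgetting is needed for learning to be possible. Against bounded memory, running Exp3 on long batches gives policy regret $O(n^{2/3})$ [3], and Dekel, Ding, Koren and Peres [8] showed that this exponent is optimal for deterministic experts. Faster rates are known under further assumptions, such as known dynamics with an observed state [15], full information [1], or an opponent whose response function does not change over time [2]. To our knowledge, no exponent below $2/3$ was known for bandit feedback with a hidden, geometrically mixing state and unknown, time-varying dynamics.

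Our main result (Theorem 5) is that the exponent for a fixed finite set of experts is

$$\alpha(D,\kappa)=\frac{2D+\kappa}{3D+2\kappa}. \tag{1}$$

Here $e^{-\kappa}$ is the mixing rate and $D$ is the largest Chernoff information between two experts. Every exponent between $1/2$ and $2/3$ occurs. The formula is exact for arbitrary experts when the side information is absent or fixed in advance, and for $\varepsilon$-greedy experts with any side information. In the same cases we find the minimax regret, up to logarithmic factors, for every rate of forgetting. For other experts with reactive side information our bounds need not meet.

The direct extension of [13] would weight each payoff by the likelihood ratio of the last $k$ actions. Hu and Wager [11] proved that this is minimax optimal for off-policy evaluation in mixing environments, but its variance can be exponential in $k$. We use the ratio differently. To pass from expert $i$ to expert $j$, the player waits until $i$ produces $k$ moves that $j$ could equally well have produced. From then on the environment behaves almost as if $j$ had always been in charge. Waiting biases the play, but the biases of changes in opposite directions cancel. The wait takes about $e^{kD}$ rounds, and the change then costs about $e^{-\kappa k}$. The regret is thus roughly $\sqrt{ne^{kD}}+ne^{-k(D+\kappa)}$, and the best $k$ gives (1). For the lower bound, the environment runs a likelihood-ratio test on the player's last $k$ actions and charges for every change of verdict.

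Section 2 describes the model and the algorithm. Section 3 proves upper and lower bounds for a general rate of forgetting. Section 4 gives the constructions that make these bounds meet. Section 5 treats mixing hidden states, and Section 6 concludes.

## 2 Regret-minimization in Reactive Environments

Let $\mathcal A$ and $\mathcal C$ be finite sets of actions and of side-information values. A *rule* assigns a distribution on $\mathcal A$ to each $c\in\mathcal C$. The experts are rules $\pi_1,\dots,\pi_N$, not all equal. The player knows the experts and the horizon $n\ge3$.

In round $t$ the environment is in a hidden state $Y_t$ and emits side information $C_t$, whose law depends on $t$ and $Y_t$. The player selects an expert $I_t$ and sees its action $A_t\sim\pi_{I_t}(\cdot|C_t)$. The payoff $g_t\in[0,1]$ and the next state are then drawn from a law that depends on $t,Y_t,C_t,A_t$, and the player sees $g_t$. These laws are chosen by an adversary before the game and are not revealed. The state may contain the entire history.

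Let $G_{i,t}$ be the expected payoff in round $t$ when expert $i$ is followed from round 1. The regret is

$$R_n=\max_i\sum_{t=1}^nG_{i,t}-\mathbb E\sum_{t=1}^ng_t .$$

A *profile* is a sequence $1\ge v_1\ge v_2\ge\dots\ge0$. The environment has profile $v$ if the following holds.

**(F)** Fix $k\le t$ and rules to be used in rounds $t-k+1,\dots,t$. As the state $Y_{t-k+1}$ varies, the expected payoff in round $t$ varies by at most $v_k$.

Thus two plays that use the same fixed rules in their last $k$ rounds have expected payoffs within $v_k$ of each other. As an example, consider dynamic pricing with customers who remember the previous $m$ prices and are otherwise arbitrary. Then we may take $v_k=\mathbb I(k\le m)$. We let all payoffs after round $n$ be zero, and accordingly put $v_k=0$ for $k>n$.

### 2.1 The HExp3 Algorithm

For each pair $\{i,j\}$ we write the two experts as mixtures of one finite family of rules:

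$$\pi_i=\sum_zP(z)\,d_z,\qquad \pi_j=\sum_zQ(z)\,d_z. \tag{2}$$

We call $z$ a *signal*. Following expert $i$ is the same as drawing a signal from $P$, independently of the past, and applying $d_z$. The player can obtain the signal after seeing $A_t$, by sampling it from its conditional law given $(C_t,A_t)$. Without side information the signal can simply be the action. Other choices are given in Section 4. For $i=j$ we use a single signal. Let

$$\omega_k=\min_{\{i,j\}}\ \sum_w\min\{P^k(w),Q^k(w)\},$$

where $w$ ranges over signal sequences of length $k$ and $P^k,Q^k$ are the product laws.

Time is divided into *stages* of $b$ rounds. Let $k=k(b)$ be the largest integer $k\ge1$ with $\lfloor b/k\rfloor\omega_k\ge\ln n$, or $0$ if there is none.

A *hand-over* from $i$ to $j$ occupies one stage, whose first $k\lfloor b/k\rfloor$ rounds are cut into blocks of length $k$. The player starts by following $i$. After a block with signals $w$, it changes to $j$ with probability

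$$\min\{1,\ Q^k(w)/P^k(w)\},$$

and then stays with $j$. This is the acceptance rule of Metropolis et al. [14]. If no block is accepted, the change is made at the end of the stage. If $k=0$, it is made at the start.

The algorithm, Exp3 with hand-overs (HExp3), is shown in Figure 1. We call $1-g_t$ the loss. Placing the changes at random and learning only from undisturbed rounds is an idea from the blinded bandit [9].

> **Parameter:** an integer $b\ge1$. Put $L=\lceil n/4b\rceil$ and $\eta=\min\{1/8,\sqrt{\ln N/(8NL)}\}$.
>
> **Initialization:** $p_0,p_1,p_2$ are uniform. Draw $J_0\sim p_0$ and follow it for one stage (period 0).
>
> For each period $r=1,\dots,L$, consisting of four stages:
>
> 1. Draw $J_r\sim p_r$ and toss a fair coin.
> 2. On heads, hand over from $J_{r-1}$ to $J_r$ in stage 1 and then follow $J_r$. Let $y_r$ be the mean loss in stages 3 and 4, and put $\hat\ell_r(i)=y_r\,\mathbb I(J_r=i)/p_{r,i}$.
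> 3. On tails, follow $J_{r-1}$ in stages 1 and 2, hand over in stage 3, and follow $J_r$ in stage 4. Let $y_r$ be the mean loss in stages 1 and 2, and put $\hat\ell_r(i)=y_r\,\mathbb I(J_{r-1}=i)/p_{r-1,i}$.
> 4. Set $p_{r+2,i}\propto p_{r+1,i}\,e^{-\eta\hat\ell_r(i)}$.

**Fig. 1.** HExp3: exponential weights with hand-overs

## 3 Overlap Dependent Regret Bounds

The first theorem shows that a change of expert is charged only for the part of the memory that reaches beyond $k(b)$ rounds.

**Theorem 1** *In every environment with profile $v$, HExp3 satisfies*

$$R_n\le17\sqrt{nbN\ln N}+2n\,\epsilon(b),\qquad\text{where}\quad \epsilon(b)=3v_b+\frac1b\sum_{s=k(b)+1}^{k(b)+b}v_s+\frac1n .$$

With $k(b)=0$ this is the usual bound for batching. The gain is that the first $k(b)$ terms of the profile, which are the largest, are missing from the sum.

*Proof.* The bound is trivial if $n<12b$. Otherwise $L\ge3$, $4bL\le2n$ and $\eta=\sqrt{\ln N/(8NL)}$.

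Let $\ell_r$ be the player's mean loss in period $r$, and let $x_r(i)$ be the mean of $1-G_{i,t}$ over that period. Let $\mathcal F_r$ be the history up to the end of period $r$, with $\mathcal F_{-1}$ trivial, and write $\mathbb E_r=\mathbb E[\,\cdot\,|\mathcal F_{r-2}]$. Given $\mathcal F_{r-2}$, the vectors $p_{r-1},p_r$ are fixed and $J_{r-1}\sim p_{r-1}$. Moreover, $J_r\sim p_r$ and the coin of period $r$ are independent of everything in period $r-1$.

*The estimates.* The expert whose loss is measured has been followed for a full stage before the measurement begins. Each half of the period is measured with probability $1/2$. Hence (F) gives

$$|\mathbb E_r\hat\ell_r(i)-x_r(i)|\le v_b . \tag{3}$$

Also $\mathbb E_r\|\hat\ell_r\|_1\le N$.

*The weights.* We use the stability argument for Exp3 with delay [5]. We claim that $p_{r+1,i}\le2p_{r,i}$ for all $r,i$. This is clear for $r=0,1$. If it holds up to $r$, then

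$$p_{r+1,i}\,\hat\ell_r(i)\le4 . \tag{4}$$

Since $\hat\ell_r$ has at most one non-zero entry, the normalizing sum in step 4 lies in $[1-4\eta,1]\subseteq[1/2,1]$. This proves the claim for $r+1$. It also gives

$$p_{r+1,i}-p_{r+2,i}\le\eta\,p_{r+1,i}\hat\ell_r(i),$$

so consecutive weight vectors are within $4\eta$ in total variation.

For every $m\le L$, the standard bound for exponential weights with non-negative losses is

$$\sum_{r\le m}\big(\langle p_{r+1},\hat\ell_r\rangle-\hat\ell_r(i)\big)\le\frac{\ln N}\eta+\frac\eta2\sum_{r\le m}\langle p_{r+1},\hat\ell_r^{\,2}\rangle .$$

Using (4) and $\langle p_r-p_{r+1},\hat\ell_r\rangle\le4\eta\|\hat\ell_r\|_1$, we get

$$\sum_{r\le m}\big(\langle p_r,\hat\ell_r\rangle-\hat\ell_r(i)\big)\le\frac{\ln N}\eta+6\eta\sum_{r\le L}\|\hat\ell_r\|_1 . \tag{5}$$

*The hand-over.* Fix $J_{r-1}=i$, $J_r=j$ and the coin. Let $t_0$ be the first round of the last stage of period $r-1$. From $t_0$ to the end of period $r$, we may regard all actions as generated through the signals of the pair $\{i,j\}$.

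Construct signal sequences $Z^i,Z^j$, starting at round 1 and independent of the environment, that are i.i.d. with laws $P$ and $Q$ respectively. On each block of the hand-over couple them maximally, so that both equal $w$ with probability $\min\{P^k(w),Q^k(w)\}$. Do this independently for different blocks, and let the two sequences be independent elsewhere. Let $\tau$ be the last round of the first block on which they agree, or the last round of the stage if there is no such block. If $k=0$, let $\tau$ be the round before the stage.

Given that a block of $Z^i$ equals $w$, agreement has probability $\min\{1,Q^k(w)/P^k(w)\}$. Therefore, from $t_0$ on, the player's signals can be taken to be $Z^i$ up to round $\tau$ and $Z^j$ afterwards.

Let $f_t(z)$ be the expected loss in round $t$ when the rules $d_{z_1},\dots,d_{z_t}$ are used from round 1. By (2), $\mathbb Ef_t(Z^i)=1-G_{i,t}$, and likewise for $j$. Define

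$$u_r(i,j)=\frac1{4b}\,\mathbb E\Big[\sum_{t\le\tau}f_t(Z^i)+\sum_{t>\tau}f_t(Z^j)\Big]\in[0,1],$$

where $t$ ranges over period $r$ and the expectation includes the coin. The hand-over from $j$ to $i$ is described by the same coupling and the same $\tau$. This gives the key identity

$$u_r(i,j)+u_r(j,i)=x_r(i)+x_r(j). \tag{6}$$

We next compare $u_r(i,j)$ with the player's loss. For $k\ge1$, the probability that no block agrees is at most $(1-\omega_k)^{\lfloor b/k\rfloor}\le1/n$. Outside this event, the last $k+t-\tau$ signals of the player at a time $t>\tau$ are those of $Z^j$. At a time $t\le\tau$, its last $b$ signals are those of $Z^i$. Apply (F) conditionally on the signals. Since $v$ is non-increasing, the mean of $v_{k+1},\dots,v_{k+4b}$ is at most that of $v_{k+1},\dots,v_{k+b}$, and so

$$\mathbb E_r[\ell_r\,|\,J_{r-1}=i,J_r=j]\le u_r(i,j)+\epsilon(b)-2v_b .$$

Average this with weights $p_{r-1,i}\,p_{r,j}$. Replacing $p_{r-1}$ by $p_r$ costs at most $4\eta$, and then (6) gives

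$$\mathbb E_r\ell_r\le\langle p_r,x_r\rangle+4\eta+\epsilon(b)-2v_b . \tag{7}$$

Finally, period 0 costs at most $b$. Combining (3), (5) and (7), and using $6N+4\le8N$,

$$R_n\le b+4b\Big(\frac{\ln N}\eta+8\eta NL+L\epsilon(b)\Big)\le b+16\sqrt{nbN\ln N}+2n\epsilon(b).\qquad\square$$

To tune $b$ we need the size of $\omega_k$. The *Chernoff information* [6] of two distributions is

$$D(P,Q)=-\min_{0\le s\le1}\ \ln\sum_{z:\,P(z)Q(z)>0}P(z)^{1-s}Q(z)^s .$$

It is infinite exactly when the supports are disjoint. The following estimate is classical; we prove it in the form that we need.

**Lemma 1** *Let $(P_t,Q_t)$, $t=1,\dots,k$, be taken from a fixed finite list of pairs of distributions on finite sets, each with Chernoff information at most $D<\infty$. Let $\mathbf P,\mathbf Q$ be the product laws. Then $\sum_w\min\{\mathbf P(w),\mathbf Q(w)\}\ge c_0e^{-kD}/\sqrt k$, where $c_0>0$ depends only on the list.*

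*Proof.* Restrict all sums to the common support. Let $s\in[0,1]$ minimize $F(s)=\ln\sum_w\mathbf P(w)^{1-s}\mathbf Q(w)^s$. Then $F(s)\ge-kD$. Under the product law $\mathbf P^{1-s}\mathbf Q^se^{-F(s)}$, the variable $H=\ln(\mathbf Q/\mathbf P)$ has mean $\bar H=F'(s)$, and

$$\sum_w\min\{\mathbf P(w),\mathbf Q(w)\}=e^{F(s)}\,\mathbb E\min\{e^{-sH},e^{(1-s)H}\}\ge e^{-kD}\,\mathbb Ee^{-|H-\bar H|}.$$

The inequality holds because $\bar H=0$ if $0<s<1$, $\bar H\ge0$ if $s=0$, and $\bar H\le0$ if $s=1$.

Now $H-\bar H$ is a sum of $k$ independent centred terms, each bounded by a constant $a\ge1$ that depends only on the list. Let $\varsigma\le a\sqrt k$ be its standard deviation. If $\varsigma<10a$, Chebyshev's inequality gives $\mathbb P(|H-\bar H|\le20a)\ge3/4$. Otherwise we use the Berry–Esseen theorem [16], by which the distribution function of $(H-\bar H)/\varsigma$ is uniformly within $a/\varsigma$ of the standard normal one. The normal density exceeds $1/5$ on $[-1,1]$, so $\mathbb P(|H-\bar H|\le10a)\ge2a/\varsigma\ge2/\sqrt k$. Thus $c_0=\frac34e^{-20a}$ works. $\square$

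For $D\in(0,\infty]$ define

$$\Psi_n(D)=\max\Big\{\sqrt n,\ \max_{1\le k\le n}\min\big\{nv_k,\ (kv_k)^{1/3}n^{2/3},\ \sqrt n\,e^{kD/2}\big\}\Big\}. \tag{8}$$

In the rest of this section, $c$ denotes positive constants that may depend on the experts, the signals and $D$, but not on $n$ or $v$.

**Theorem 2** *Assume that the signal laws of every pair satisfy $D(P,Q)\le D$. For a suitable $b$, depending on $n$ and $v$, HExp3 satisfies $R_n\le c\,\Psi_n(D)\ln^{5/4}n$ in every environment with profile $v$.*

*Proof.* Write $\Psi=\Psi_n(D)\in[\sqrt n,n]$. Let $k^*$ be the largest integer with $e^{k^*D}\le\Psi^2/n$, taking $k^*=0$ if $D=\infty$. Then $0\le k^*\le(\ln n)/D$. For $s>k^*$ the third term in (8) exceeds $\Psi$, so one of the other two is at most $\Psi$. Hence

$$v_s\le\frac\Psi n+\frac{\Psi^3}{n^2s}\qquad(s>k^*).$$

Let $b^*=\lceil K(\Psi^2/n)\ln^{5/2}n\rceil$ for a large constant $K$. By Lemma 1, every $b\ge b^*$ has $k(b)\ge k^*$, and also $b>k^*$. Recalling that $v_s=0$ for $s>n$, we obtain

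$$n\epsilon(b)\le4\Psi+\frac{\Psi^3(4+\ln n)}{nb}+1\le6\Psi\le\sqrt{nb}\qquad(b\ge b^*). \tag{9}$$

Apply Theorem 1 with $b=b^*$. $\square$

The profile is usually unknown. However, the player can observe the damage done by its hand-overs, by comparing $\ell_r$ with $y_r$. *Adaptive HExp3* starts with $b=b_0=\lceil\ln^2n\rceil$. After each period $m$ of the current run it computes

$$\Lambda_m=4b\sum_{r\le m}(\ell_r-y_r).$$

If $\Lambda_m>16\sqrt{nb\ln n}$ and $12b\le n$, it doubles $b$ and starts a fresh run of Figure 1, with the same $n$.

**Theorem 3** *Under the assumption of Theorem 2, Adaptive HExp3 satisfies, for every $v$ and every environment with profile $v$,*

$$R_n\le c\,\Psi_n(D)\ln^{7/4}n+c\,n\,v_{b_0}\ln n .$$

The second term tends to zero for every fixed geometric rate of forgetting. For slowly decaying profiles it may dominate, and there we do not claim optimal adaptation.

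*Proof.* Fix an expert $i$. A run with $n<12b$ contributes at most $n\le\sqrt{12nb}$ to the regret. For any other run, condition on the history before it. Then (3), (5) and (7) still hold, because (F) covers all starting states. The argument for (3), together with the bound on $p_r-p_{r-1}$, also gives

$$|\mathbb E_ry_r-\langle p_r,x_r\rangle|\le v_b+2\eta . \tag{10}$$

Let $\nu\le L$ be the last period of the run. Its contribution to the regret against $i$ is at most

$$b+\Lambda_\nu+4b\sum_{r\le\nu}(y_r-x_r(i)),\qquad\text{where }\ \Lambda_\nu\le16\sqrt{nb\ln n}+4b .$$

Imagine the run continued to period $L$, and replace $\nu$ in the last sum by $\nu'=\min\{\nu+1,L\}$. This changes the sum by at most 1. Since $\{r\le\nu'\}\in\mathcal F_{r-2}$, we may apply (10) and (3) term by term, and then (5). The expected contribution of the run is therefore at most

$$9b+16\sqrt{nb\ln n}+16\sqrt{nbN\ln N}+6nv_b . \tag{11}$$

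Now let $b\ge b^*$. By (7) and (10), $\mathbb E_r(\ell_r-y_r)\le\epsilon(b)+6\eta$. By (9) and $\eta\le\frac12\sqrt{b/n}$, these conditional means contribute at most $8\sqrt{nb}$ to any $\Lambda_m$. The centred terms with even $r$ form a martingale difference sequence, as do those with odd $r$, and each has a conditional range of length 2. By the maximal Hoeffding–Azuma inequality, with probability at least $1-2/n$ all partial sums of both sequences are at most $\sqrt{2L\ln n}$. They then contribute at most $8\sqrt{nb\ln n}$ to $\Lambda_m$, and no restart occurs.

Thus the runs after the first one with $b\ge b^*$ contribute at most 2 in expectation. Summing the bounds for the other runs, whose values of $b$ grow geometrically, gives the claim. $\square$

We turn to lower bounds. They hold even if the player may choose its actions freely. Let

$$D_*=\max_{i,j,\ c\in\mathcal C}D\big(\pi_i(\cdot|c),\pi_j(\cdot|c)\big)>0 .$$

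**Theorem 4** *There are $c>0$ and $n_0$, depending only on the experts, with the following property. For every $n\ge n_0$, every profile $v$ and every player, some environment with profile $v$ and constant side information forces $R_n\ge c\,\Psi_n(D_*)/\ln^{3/2}n$.*

The proof uses the multi-scale random walk of [8]. For $u\ge1$, let $u^-$ be $u$ minus the largest power of two that divides $u$. Put $W_0=0$ and $W_u=W_{u^-}+\sigma\xi_u$, where the $\xi_u$ are independent standard normal variables. Let $d=\lfloor\log_2n\rfloor+1$. By [8, Lemma 2], for $u\le n$ each $W_u$ is a sum of at most $d$ increments, and each integer lies in at most $d$ of the intervals $(u^-,u]$. We take

$$\sigma^2=\frac1{256\,d\ln(2n)},\qquad\theta=\frac{\sigma^2}{8d}\ge\frac c{\ln^3n}.$$

By the Gaussian tail bound, the event $\mathcal E=\{\max_{u\le n}|W_u|\le1/8\}$ has probability at least $1-1/(2n)$. The next lemma is the argument of [8] with a general switching cost.

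**Lemma 2** *Let $\chi\in\{1,2\}$ be hidden and let $T\le n$. A randomized player chooses $S_0,\dots,S_T\in\{1,2\}$ in turn, and for $u\ge1$ sees $X_u=W_u+\Delta\mathbb I(S_u=\chi)$ after choosing $S_u$. Put*

$$\Gamma_u=\Delta\,\mathbb I(S_u\ne\chi)+\lambda\,\mathbb I(S_u\ne S_{u-1}).$$

*If $\Delta,\lambda>0$, $\Delta^2\le\theta$ and $T\Delta^3\le\theta\lambda$, then $\mathbb E\sum_{u=1}^T\Gamma_u\ge\Delta T/4$ for at least one value of $\chi$.*

*Proof.* Let $M$ be the expected number of switches when $\chi=1$. We may assume $\lambda M\le\Delta T$, as otherwise we are done. Given the past and $S_u$, the variable $X_u$ is normal with variance $\sigma^2$. Its means under the two values of $\chi$ differ by at most $2\Delta$. They are equal unless $u^-=0$ or $S_u\ne S_{u^-}$. By the chain rule, the relative entropy between the two laws of the transcript is at most

$$\frac{2\Delta^2}{\sigma^2}\,d\,(M+1)\le\frac{T\Delta^3/\lambda+\Delta^2}{4\theta}\le\frac12 .$$

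By Pinsker's inequality, the total variation distance is at most $1/2$. For each $u$, the probabilities of $S_u\ne\chi$ under the two values of $\chi$ therefore sum to at least $1/2$. $\square$

*Proof of Theorem 4.* Number the experts so that 1 and 2 attain $D_*$, and keep the side information at the maximizing value. Call their action distributions $P$ and $Q$.

For the term $\sqrt n$, take $B\subset\mathcal A$ with $\beta=P(B)-Q(B)>0$. Use independent Bernoulli payoffs with mean $\frac12\pm\frac\beta{8\sqrt n}\mathbb I(A_t\in B)$, the sign being fixed for the whole game. The two laws of the transcript have relative entropy at most $\beta^2/2$, and so are within $\beta/2$ in total variation. The regret against expert 1 under the plus sign and the regret against expert 2 under the minus sign therefore sum to at least $\beta^2\sqrt n/16$.

Now fix $k\le n$ with $v_k>0$, and put $\delta=\max\{e^{-kD_*},1/n\}$. We may assume $\delta\le1/16$, since otherwise the $k$th term of (8) is at most $4\sqrt n$. Let

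$$h_0=\max\{1,\lceil(\ln n)/D_*\rceil\},\qquad h=\min\{k,h_0\},\qquad b=\max\{1,\lfloor(k-h)/16\rfloor\}.$$

Then $2b+h-1\le k+1$ and $b\ge k/(64h_0)$. The error probabilities of the maximum-likelihood test between $P^h$ and $Q^h$ sum to $\sum_w\min\{P^h(w),Q^h(w)\}\le e^{-hD_*}\le\delta$.

Let $T=\lfloor(n-h+1)/b\rfloor-1$, so that $n/2\le bT\le n$ for large $n$. For $0\le u\le T$, let block $u$ consist of $b$ rounds, starting with round $h+ub$. Let $S_u\in\{1,2\}$ be the verdict of the test on the $h$ actions that end with round $h+ub$. Every round of a block $u\ge1$ pays

$$\tfrac12+X_u-\lambda\,\mathbb I(S_u\ne S_{u-1})=\tfrac12+W_u+\Delta-\Gamma_u, \tag{12}$$

clipped to $[0,1]$. All other rounds pay $1/2$. Choose

$$\Delta=\min\Big\{\frac{v_k}4,\ \sqrt\theta,\ \Big(\frac{\theta v_k}{4T}\Big)^{1/3},\ \Big(\frac\theta{32\delta T}\Big)^{1/2}\Big\},\qquad\lambda=\min\Big\{\frac{v_k}4,\ \frac\Delta{32\delta}\Big\}.$$

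For fixed $W$ and $\chi$, each payoff depends only on the last $k+1$ actions and varies by at most $\Delta+\lambda\le v_k$. So the environment, with the action history as its state, has profile $v$.

The payoffs can be computed from the $X_u$ and $S_u$, and the conditions of Lemma 2 hold. Take the value of $\chi$ that it provides. When expert $\chi$ is followed throughout, $\mathbb E\Gamma_u\le\delta(\Delta+2\lambda)\le\Delta/8$. On $\mathcal E$ there is no clipping, and the complement of $\mathcal E$ changes the comparison by at most $2n\cdot\frac1{2n}=1$. Averaged over $W$, the regret is thus at least

$$bT\Delta/8-1\ge n\Delta/16-1 .$$

Some realization of $W$ attains this bound. Since $T\le n/b$, $b\ge ck/\ln n$ and $\theta\ge c/\ln^3n$,

$$n\Delta\ge c\,\min\big\{nv_k,\ (kv_k)^{1/3}n^{2/3},\ \sqrt n\,e^{kD_*/2}\big\}\big/\ln^{3/2}n .$$

Taking the best $k$, or the bound of order $\sqrt n$ if that is larger, completes the proof. $\square$

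## 4 Signal Construction Methods

Whenever there are signals with $D=D_*$, Theorems 2 and 4 show that the minimax regret is $\Psi_n(D_*)$ up to logarithmic factors, for every profile. The first two constructions below achieve this. The third achieves it for the hardest experts in its class.

**Actions as Signals** Without side information, let $d_a$ be the rule that plays $a$, and take $P=\pi_i$ and $Q=\pi_j$. Then $D=D_*$.

The same choice works when the adversary fixes the side information $c_1,\dots,c_n$ in advance, without revealing it. The signal laws in round $t$ are then $\pi_i(\cdot|c_t)$ and $\pi_j(\cdot|c_t)$. In the hand-over, $P^k$ and $Q^k$ become the products of these laws over the block, and the minimum defining $\omega_k$ is also taken over the side information. The proof of Theorem 1 uses the independence of the signals but not the equality of their laws, and Lemma 1 allows unequal laws. Hence Theorems 1–3 hold with $D=D_*$ for this class of environments, which contains those of Theorem 4.

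**$\varepsilon$-Greedy Experts** Now let the side information react to the player. Let $K=|\mathcal A|$, $0<\varepsilon<1$ and

$$\pi_i(a|c)=(1-\varepsilon)\,\mathbb I(a=\phi_i(c))+\varepsilon/K,$$

where the maps $\phi_i:\mathcal C\to\mathcal A$ are not all equal. Put $q=\varepsilon/K$ and use three signals, with

$$P=\big(1-\varepsilon+q,\ q,\ (K-2)q\big),\qquad Q=\big(q,\ 1-\varepsilon+q,\ (K-2)q\big).$$

The third signal is omitted if $K=2$. Where $\phi_i(c)\ne\phi_j(c)$, the three rules play $\phi_i(c)$, $\phi_j(c)$ and a uniformly chosen other action, respectively. Elsewhere they all equal $\pi_i(\cdot|c)$. Then (2) holds. By symmetry and convexity, the minimum in the Chernoff information is at $s=1/2$, so

$$D(P,Q)=-\ln\Big(2\sqrt{q(1-\varepsilon+q)}+(K-2)q\Big)=D_* .$$

**Bounded Likelihood Ratios** Assume, as for the likelihood-ratio estimate of [13], that $\pi_i(a|c)\le B\pi_j(a|c)$ for all $i,j,a,c$, where $B>1$. Then

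$$d_1=\frac{B\pi_i-\pi_j}{B-1},\qquad d_2=\frac{B\pi_j-\pi_i}{B-1}$$

are rules, and (2) holds with $P=(B,1)/(B+1)$ and $Q=(1,B)/(B+1)$. This decomposition is known from differential privacy [12]. For any side information it gives

$$D=\ln\frac{B+1}{2\sqrt B}. \tag{13}$$

Two experts whose action distributions are $P$ and $Q$ themselves have this value of $D_*$. So (13) cannot be improved in terms of $B$ alone.

## 5 Environments with a Mixing Hidden State

Let $\kappa>0$. Call an environment *$\kappa$-mixing* if, in each round and under each rule, the transition from $Y_t$ to $Y_{t+1}$ contracts total variation distance by a factor $e^{-\kappa}$. Mixing conditions of this type are used in [1, 11, 15]. Here the transitions and payoffs are unknown and may change in every round. Such an environment has profile $v_k=e^{-\kappa(k-1)}$. We put $\alpha(\infty,\kappa)=2/3$.

**Theorem 5** *Fix $\kappa>0$, the experts, and signals with Chernoff information at most $D$. There are $c,c'>0$ such that, for all large $n$, the minimax regret $R_n^*$ over $\kappa$-mixing environments with finite state spaces of unrestricted size satisfies*

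$$c\,n^{\alpha(D_*,\kappa)}/\ln^{5/2}n\ \le\ R_n^*\ \le\ c'\,n^{\alpha(D,\kappa)}\ln^{5/2}n .$$

*The upper bound is attained by Adaptive HExp3, which does not use $\kappa$. The two exponents agree for $\varepsilon$-greedy experts, and for arbitrary experts if the side information is absent or is required to be fixed in advance.*

For example, let the likelihood ratios be bounded by $B=2$, and let $\kappa=1/10$. Then (13) gives the exponent $0.578$, to three decimals. For comparison, $n$ times the minimax error of off-policy evaluation [11] is of order $n^{(\ln B+\kappa)/(\ln B+2\kappa)}$, where the exponent is $0.888$.

The lower bound needs a new argument, since the environments of Theorem 4 remember their last actions perfectly and need not be $\kappa$-mixing.

*Proof.* For the upper bound let $k_0=(\ln n)/(3D+2\kappa)$. For $k\le k_0$, the third term in (8) is at most $n^{\alpha(D,\kappa)}$. For $k>k_0$, the second term is $O(n^{\alpha(D,\kappa)}\ln^{1/3}n)$. Now apply Theorem 3.

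For the lower bound put $\rho=e^{-\kappa}$ and

$$k=\max\Big\{1,\Big\lceil\frac{\ln n}{3D_*+2\kappa}\Big\rceil\Big\},\quad\delta=e^{-kD_*},\quad\lambda=\frac{\sqrt\theta\,\rho^k}{1000},\quad\Delta=\frac{\sqrt\theta}{10}\Big(\frac{\rho^k}n\Big)^{1/3}.$$

Then $\Delta^2\le\theta$ and $n\Delta^3=\theta\lambda$. Since $\delta^3\rho^{2k}\le1/n$, we also have $\delta\lambda\le\Delta/100$. For large $n$, moreover, $\delta\le1/48$ and $\Delta,\lambda\le\rho^k/8$. Use the experts, the constant side information and the verdicts from the proof of Theorem 4, with $h=k$, $b=1$ and $T=n-k$. Thus index $u$ corresponds to round $k+u$.

*The environment.* The state is a list of at most $k$ recent actions, initially empty. After each round, with probability $\rho$ the new action is appended and the last $k$ entries are kept. Otherwise the list is emptied. This chain is $\kappa$-mixing and has $n^{O(1)}$ states. In round $k+u$, $u\ge1$, the list is full with probability $\rho^k$. In that case the list and the current action determine $S_u$ and $S_{u-1}$.

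The adversary draws $W$ and, independently, a secret set $\mathcal T\subseteq\{1,\dots,T\}$ whose elements are more than $k$ apart. Each such set has probability proportional to $\mu^{|\mathcal T|}$, where $\mu=1/(6k)$. Payoffs are Bernoulli. If $\mathcal E$ holds and $u\in\mathcal T$, the mean payoff in round $k+u$ is

$$\tfrac12+W_u+\rho^{-k}\,\mathbb I(\text{list full})\big(\Delta\mathbb I(S_u=\chi)-\lambda\mathbb I(S_u\ne S_{u-1})\big)\in[\tfrac14,\tfrac34].$$

In all other cases the mean is $1/2$.

For different $u\in\mathcal T$, the events that the list is full involve disjoint sets of transitions. Each is therefore independent of all earlier payoffs and of the actions up to that round. Consequently, on $\mathcal E$, the actions and payoffs of any player have the same law as in the following *ideal game*. Its payoffs are Bernoulli and are drawn afresh in each round. Their mean is (12) clipped to $[\frac14,\frac34]$ when $u\in\mathcal T$, and $1/2$ otherwise.

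*The player cannot avoid $\mathcal T$.* In the ideal game, fix $\chi$ and condition on $W$ and on the player's history up to and including the action in round $k+u$. By Bayes' rule, an admissible set $\mathcal T$ now has probability proportional to $\prod_{s\in\mathcal T}\mu_s$. Here $\mu_s\in[\mu/2,3\mu/2]$ for $s<u$, and $\mu_s=\mu$ for $s\ge u$.

Removing an element preserves admissibility, so $s$ belongs to $\mathcal T$ with conditional probability at most $\mu_s$. Hence, with probability at least $1-3k\mu=1/2$, no element of $\mathcal T\setminus\{u\}$ lies within distance $k$ of $u$. Given this event, $u\in\mathcal T$ has probability $\mu/(1+\mu)$. The conditional probability of $u\in\mathcal T$ is thus at least $\mu/3$. Since $\Gamma_u$ is determined by the conditioning,

$$\mathbb E\sum_{u\in\mathcal T}\Gamma_u\ge\frac\mu3\,\mathbb E\sum_{u=1}^T\Gamma_u .$$

*The regret.* The ideal game can be simulated from the observations $X_u$ without knowing $\chi$. By Lemma 2, the right-hand side above is at least $\mu\Delta T/12$ for some $\chi$. The actions of expert $\chi$ are independent of $\mathcal T$, and $\mathbb P(u\in\mathcal T)\le\mu$. For this expert, therefore,

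$$\mathbb E\sum_{u\in\mathcal T}\Gamma_u\le\mu T\delta(\Delta+2\lambda)\le\mu\Delta T/24 .$$

As before, the complement of $\mathcal E$ changes the comparison by at most 1. So for some $W$ and $\mathcal T$ the regret is at least $\mu\Delta T/24-1$. Since $\rho^k\ge\rho\,n^{-\kappa/(3D_*+2\kappa)}$ and $k=O(\ln n)$, this is at least $c\,n^{\alpha(D_*,\kappa)}/\ln^{5/2}n$.

The last assertion of the theorem follows from Section 4, because this environment has constant side information. $\square$

## 6 Conclusions

Known action probabilities remain useful when the environment reacts to the player. They allow a change of expert to be timed so that the environment hardly notices it. Under geometric mixing this gives the regret exponent $(2D+\kappa)/(3D+2\kappa)$ without knowledge of the mixing rate. The exponent is optimal for $\varepsilon$-greedy experts, and for arbitrary experts when the side information is absent or fixed in advance.

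Three questions remain open. For general experts with reactive side information, our upper and lower exponents may differ. The lower bound of Theorem 5 uses polynomially many hidden states, and a fixed number of states may allow smaller regret. Finally, we have treated the experts as fixed, and have not determined the exact logarithmic factors or the best dependence on $N$.
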